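# One Rule for Every Prevalence and Cost Schedule: Sharp Error Bounds for Early Classification of Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Neyman–Pearson paradigm, the error rates of an early classifier involve neither the prevalence nor the schedule of waiting costs, yet the Pareto optimal rule involves both. We determine the worst-case loss of accuracy when one rule must match the optimal expected cost regardless of them. The series has finite length, known class-conditional laws and arbitrary dependence, and rules may randomize. For a fixed schedule, one rule matches the optimal cost at every prevalence while inflating the two error bounds by an average factor of at most $1+\ln 2$, and this constant is sharp. If the rule must also match it for every increasing schedule, a common error bound $\varepsilon$ grows to $(2+o(1))\sqrt\varepsilon$ as $\varepsilon\to0$. If it may exceed the optimal cost by a fixed factor $K>1$, the bound grows only to $(1+o(1))\,\varepsilon\ln(1/\varepsilon)/L$, where $(e^L-1)/L=K$. Both asymptotics are sharp, constants included, even when the prevalence is known to be $1/2$.

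## 1 Introduction

Early classification of time series (ECTS) trades accuracy against the cost of waiting. Qiu, Zhao and Zheng (2024) placed this trade-off in the Neyman–Pearson paradigm and derived the rules on the Pareto front of sensitivity, specificity and expected cost (see also Qiu, Zheng and Zhao, 2026). Without waiting costs, an optimal Neyman–Pearson classifier remains optimal when it is moved to a population with another prevalence. The sequential front loses this property, because its third criterion averages over the two classes. It also depends on a cost schedule, which the user must supply.

Existing methods handle these two inputs by fixing or tracking them. Optimal tests for dependent data are constructed for one cost criterion at a time (Novikov, 2009; Fauß and Zoubir, 2015). Renault et al. (2026) adapt ECTS methods online to changing costs and evaluate them empirically.

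Sequential analysis gives simultaneous optimality in special settings. For i.i.d. observations without a horizon, the sequential probability ratio test minimizes both expected sample sizes (Wald and Wolfowitz, 1948), and so is optimal at every prevalence for linear cost. Lai (1981) extends this asymptotically to dependent data whose log-likelihood ratio obeys a law of large numbers. Irle (1984) allows arbitrary laws, but compares terminal likelihood ratios and requires the test to stop exactly on its boundaries. Weiss (1953) shows that, for i.i.d. data, each given test is matched in errors and in the distribution of its stopping time by some test with time-varying thresholds. None of these results bounds the price of simultaneous optimality for an arbitrary series.

In this study we ask how accurate a single rule can be if it is as early as the Pareto front for every prevalence, or for every prevalence and schedule. We find the sharp worst-case answers, with no assumption on the dependence and no dependence on the horizon.

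| Cost requirement | Worst-case errors |
|---|---|
| Optimal at all prevalences, one schedule | inflated by $1+\ln 2$ on average |
| Optimal at all prevalences and schedules | $\varepsilon$ becomes $(2+o(1))\sqrt\varepsilon$ |
| Within a factor $K>1$ at all prevalences and schedules | $\varepsilon$ becomes $(1+o(1))\,\varepsilon\ln(1/\varepsilon)/L$ |

The first line is an approximate Wald–Wolfowitz theorem valid for every finite series. The other two show that an unknown schedule is much more expensive than an unknown prevalence.

The constructions borrow posterior sampling (Thompson, 1933) and randomly shifted geometric grids (Beck and Newman, 1970; Goemans and Kleinberg, 1998). The lower bounds make all stopping times equally costly, as in randomized rent-or-buy problems (Karlin et al., 1994).

## 2 Explicit Form of a Prevalence-Free Classifier

Let $X_{1:T}$ be a series with law $\mathbb P_i$ given $Y=i$, for $i\in\{0,1\}$. At prevalence $p\in(0,1)$, write $\mathbb P_p$ for the joint law with $\mathbb P_p(Y=1)=p$. A *rule* $\varphi=(\tau,d)$ stops at a time $\tau\in\{1,\dots,T\}$ and declares $d\in\{0,1\}$, using $X_{1:\tau}$ and an independent random seed. Its errors are
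$$e_0=\mathbb P_0(d=1),\qquad e_1=\mathbb P_1(d=0),$$
so its specificity is $1-e_0$ and its sensitivity is $1-e_1$. A *schedule* is a sequence $0<C_1<\dots<C_T$, and
$$\mathbb E_p[C_\tau]=C_1+\sum_{t<T}(C_{t+1}-C_t)\,\mathbb P_p(\tau>t).\tag{2.1}$$

Fix targets $\alpha_0,\alpha_1\in(0,1)$. Let $\mathcal R$ be the class of rules with $e_0\le\alpha_0$ and $e_1\le\alpha_1$, assumed nonempty throughout. The cost coordinate of the Pareto front is
$$V(p,C):=\min_{\varphi\in\mathcal R}\mathbb E_p[C_\tau].$$
We call a rule *$K$-efficient at $(p,C)$* if $\mathbb E_p[C_\tau]\le K\,V(p,C)$. Such a rule need not belong to $\mathcal R$. Our question is how far outside $\mathcal R$ it has to be.

Take two rules $\varphi_i=(\tau_i,d_i)\in\mathcal R$, $i=0,1$, and think of $\varphi_i$ as the fastest rule for class $i$. An oracle who knew $Y$ would run $\varphi_Y$. We replace $Y$ by a draw from the posterior, reusing the same random number at every time.

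Fix a working prevalence $p$ and put
$$\mu_t=\mathbb P_p(Y=1\mid X_{1:t}),\qquad \lambda=\frac{p\alpha_1}{(1-p)\alpha_0},\qquad u=\frac{\lambda}{1+\lambda}.$$
Draw an independent $U$, uniform on $(0,1)$, and let $Z_t=\mathbb 1(\mu_t>U)$. Define
$$\tau=\min\{t:\tau_{Z_t}\le t\},\qquad
d=\begin{cases}Z_\tau,&\text{if } d_{Z_\tau}=Z_\tau,\\ \mathbb 1(U>u),&\text{otherwise.}\end{cases}\tag{2.2}$$
Thus we stop as soon as the rule belonging to the sampled label has finished. If that rule contradicts the sampled label, $U$ settles the conflict.

**Proposition 2.1.** *The rule (2.2) satisfies $\mathbb P_p(\tau>t)\le\mathbb P_p(\tau_Y>t)$ for all $t$, and*
$$\frac{e_0}{\alpha_0}+\frac{e_1}{\alpha_1}\le 2+\lambda\ln(1+1/\lambda)+\lambda^{-1}\ln(1+\lambda)\le 2+2\ln2 .$$

A minimax argument then removes the working prevalence.

**Theorem 2.1.** *Fix a schedule $C$. Among the rules that are $1$-efficient at $(p,C)$ for every $p$,*

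*i) there is one with $\frac12(e_0/\alpha_0+e_1/\alpha_1)\le1+\ln2$;*

*ii) there is one with $e_0\le2\alpha_0$ and $e_1\le2\alpha_1$.*

*Over all series and targets, neither constant can be lowered, even for $C_t=t/T$ and $\alpha_0=\alpha_1$. The factor $2$ for $e_1$ cannot be lowered even if $e_0$ is allowed to be any fixed multiple of $\alpha_0$.*

The rule in ii) simply follows whichever class-optimal rule finishes first. The last assertion says that the sensitivity constraint cannot be protected by a bounded multiplicative sacrifice of the false positive rate.

## 3 Schedule-Free Classification via Randomized Checkpoints

Now let $\alpha_0=\alpha_1=\varepsilon$. For $1\le t\le T$ define
$$q_i(t):=\min_{\varphi\in\mathcal R}\mathbb P_i(\tau>t),$$
and let $\psi_{i,t}\in\mathcal R$ attain the minimum. Each $q_i$ is nonincreasing, with $q_i(T)=0$. By (2.1), for $K\ge1$ a rule is $K$-efficient at every $(p,C)$ if
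$$\mathbb P_i(\tau>t)\le K q_i(t)\quad\text{for all } i \text{ and } t.\tag{3.1}$$
For $K=1$, this asks the rule to be stochastically no later than every rule in $\mathcal R$, in both classes.

Each $\psi_{i,t}$ may spend its entire error budget on the single deadline $t$. We therefore consult these rules only at a sparse random set of times. Write $\bar q_i(0)=1$ and $\bar q_i(t)=\min\{1,q_i(t)+\varepsilon\}$, and let
$$\kappa(L)=\frac{e^L-1}{L},\qquad\kappa(0)=1.$$

**Algorithm 1** Checkpoints with spacings $0<L_1\le\dots\le L_T$

1. For $i=0,1$, set $H_i(0)=0$ and $H_i(t)=\sum_{s\le t}L_s^{-1}\ln\{\bar q_i(s-1)/\bar q_i(s)\}$.
2. Draw an independent $\xi$, uniform on $[0,1)$. Call $t$ an *$i$-checkpoint* if the interval $(H_i(t-1),H_i(t)]$ meets $\xi+\mathbb Z$.
3. At an $i$-checkpoint $t$, stop and declare $i$ if $\psi_{i,t}$ has declared $i$ by time $t$. Break ties arbitrarily.

If the algorithm never stops, set $\tau=\infty$. It will be completed to a rule by guessing.

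**Proposition 3.1.** *Algorithm 1 satisfies $\mathbb P_i(\tau>t)\le\kappa(L_t)\,\bar q_i(t)$ for $1\le t\le T$. Under $\mathbb P_{1-i}$, it declares $i$ with probability at most $\varepsilon H_i(T)$.*

For $K>1$ a constant spacing suffices. For $K=1$, the factor $\kappa(L_t)$ must be cancelled by stopping some subjects at random with a guess. Closely spaced checkpoints spend many error budgets, while widely spaced ones require many guesses. The square root below comes from balancing the two.

Let $\mathcal E_K(\varepsilon)$ be the supremum, over all $T$ and all $(\mathbb P_0,\mathbb P_1)$ with $\mathcal R\ne\varnothing$, of the smallest value of $\max(e_0,e_1)$ among rules that are $K$-efficient at every $(p,C)$.

**Theorem 3.1.** *As $\varepsilon\to0$,*
$$\mathcal E_1(\varepsilon)=(2+o(1))\sqrt\varepsilon,\qquad
\mathcal E_K(\varepsilon)=(1+o(1))\,\frac{\varepsilon\ln(1/\varepsilon)}{L}\quad\text{for fixed }K>1,$$
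*where $L>0$ solves $\kappa(L)=K$. The same asymptotics hold if efficiency is required for every schedule but only at $p=1/2$. Moreover, for all $\varepsilon\in(0,1)$ and $L'\in(0,L)$,*
$$\mathcal E_1(\varepsilon)\le2\sqrt\varepsilon+\varepsilon\Big(4+2\ln\frac1\varepsilon\Big),\qquad
\mathcal E_K(\varepsilon)\le\frac{\varepsilon\ln(1/\varepsilon)}{L'}+\frac{K^2\varepsilon}{K-\kappa(L')}.\tag{3.2}$$

## 4 Least Favorable Examples

We now describe the series behind the lower bounds. All of them have length $T=N+1$ and display $Y$ at time $T$. The targets are $\alpha_0=\alpha_1=\varepsilon$.

In the first two examples, $X_1$ names a *branch*. The series then stays blank until a random time at which it displays $Y$. For a given branch, let $\varepsilon x_t$ and $\varepsilon y_t$ be the probabilities, under $\mathbb P_0$ and $\mathbb P_1$ respectively, of being on that branch and still blank at time $t$. Any nonincreasing nonnegative sequences can be realized when $\varepsilon$ is small enough. The remaining probability displays $Y$ at time 1.

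**Example 1.** Let $N\ge2$ and $h=1-2^{-1/N}$.

- Branch A has $(x_1,y_1)=(1/h-1,\,1)$ and displays $Y$ at time 2.
- Branch B has $x_t=1$ and $y_t=2(1-h)^{t-1}-1$ for $t\le N$.
- Branches A′ and B′ are their copies with the classes exchanged.

**Example 2.** Let $N\ge2$.

- Branch A has $(x_1,y_1)=(N^3,1)$ and displays $Y$ at time 2.
- Branch B has $(x_t,y_t)=(N,1)$ for $t\le N$.

**Proposition 4.1.** *Let $C_t=t/T$, and let a rule be $1$-efficient at $(p,C)$ for every $p$. In Example 1,*
$$(e_0+e_1)/(2\varepsilon)\ge1+(N-1)h.$$
*In Example 2,*
$$e_1+e_0/N\ge2(1-1/N)\,\varepsilon .$$

In the third example, a noisy signal appears at a random time and then improves.

**Example 3.** Take $1=Q_0>Q_1>\dots>Q_N>0$, weights $w_1,\dots,w_N\ge0$ and an integer $n\ge1$. Put $w_t=0$ for $t>N$. For $1\le j\le N$ and $s\ge j$, define
$$m_j=Q_{j-1}-Q_j,\qquad r_{j,s}=\sum_{t=s}^{j+n-1}w_t,\qquad\rho_j=r_{j,j},\qquad\bar\rho=\max_j\rho_j .$$
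Let $J\in\{1,\dots,T\}$ satisfy $\mathbb P(J>t)=Q_t$ for $t\le N$, and let $W$ be uniform on $(0,1)$. The variables $J,W,Y$ are independent. For $t\le N$, the observation $X_t$ is blank if $t<J$. Otherwise it equals $1-Y$ if $W<r_{J,t}$, and $Y$ if not. Finally, $X_T=Y$.

**Proposition 4.2.** *In Example 3, suppose that $\bar\rho\le1/2$ and that, for $1\le s\le N$,*
$$\sum_{j\le s}m_jr_{j,s}\le\varepsilon,\tag{4.1}$$
$$\sum_{t=s}^Nw_tQ_t+\sum_{j=s+1}^Nm_j\rho_j\le Q_s/2.\tag{4.2}$$
*Then every rule that is $K$-efficient at $(1/2,C)$ for all $C$ satisfies*
$$\frac{e_0+e_1}2\ge(1-\bar\rho)\sum_{j=1}^Nm_j\rho_j-(K-1)\sum_{t=1}^Nw_tQ_t.\tag{4.3}$$

Condition (4.1) lets a rule designed for one deadline use every signal that has appeared by then. Condition (4.2) makes guessing before the signal unprofitable. Quadratically decreasing $Q_t$ will give the constant for $K=1$, and geometrically decreasing $Q_t$ the constant for $K>1$.

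## 5 Discussion

The results concern known class-conditional laws and do not address estimation. Sharpness is a worst-case statement for small error targets, and a particular model may allow much smaller losses. For unequal targets, (3.2) applies with $\varepsilon=\max(\alpha_0,\alpha_1)$, but we do not claim that it is then sharp. Within this scope, an unknown prevalence costs a constant factor in error. An unknown schedule costs a logarithmic factor when some extra delay is allowed, and turns $\varepsilon$ into about $2\sqrt\varepsilon$ when none is.

## A Proofs

We use two standard facts.

First, the performance of a rule is determined by the adapted variables $\mathbb P(\tau=t,d=j\mid X_{1:T})$, which are nonnegative and sum to one. Every such family is realized by a rule. These families form a convex, weak\* compact subset of $L^\infty(\mathbb P_0+\mathbb P_1)^{2T}$, on which the errors and the probabilities $\mathbb P_i(\tau>t)$ are continuous and linear. Hence the attainable performance vectors form a compact convex set, and all minima above are attained.

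Second, let $\mathcal K\subset\mathbb R^2$ be compact and convex. Suppose that for all $a_0,a_1>0$ with $a_0+a_1=1$, some $z\in\mathcal K$ has $a_0z_0+a_1z_1\le c$. Then some $z\in\mathcal K$ has $z_0\le c$ and $z_1\le c$. This follows by separating $\mathcal K$ from that quadrant. We call it the *minimax principle*.

*Proof of Proposition 2.1.* We have $\tau\le T$ because $\tau_0,\tau_1\le T$. If $\tau>t$, then $\tau_{Z_t}>t$. Integrating over $U$ gives
$$\mathbb P_p(\tau>t)\le\mathbb E_p\big[(1-\mu_t)\mathbb 1(\tau_0>t)+\mu_t\mathbb 1(\tau_1>t)\big]=\mathbb P_p(\tau_Y>t).$$

The event $\{d=1\}$ is contained in the union of
$$\{d_1=1\},\qquad\{d_0=1,\ U>u\},\qquad F=\{Z_\tau=1,\ d_1=0,\ U>u\}.$$
Under $\mathbb P_0$, the first two have probabilities at most $\alpha_0$ and $(1-u)\alpha_0$.

On $F$ we have $\tau_1\le\tau$, so $F\cap\{\tau=t\}$ is determined by $X_{1:t}$, $U$ and the seeds. Also $\mu_\tau>U$ on $F$. Therefore
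$$(1-p)\mathbb P_0(F)=\mathbb E_p[(1-\mu_\tau)\mathbb 1_F]\le\mathbb E_p\Big[\mu_\tau\frac{1-U}{U}\mathbb 1_F\Big]=p\,\mathbb E_1\Big[\frac{1-U}U\mathbb 1_F\Big]\le p\alpha_1\int_u^1\frac{1-s}s\,ds .$$
The last step uses the independence of $U$ and $d_1$. Since $\lambda(1-u)=u$,
$$e_0/\alpha_0\le2-u+\lambda(-\ln u-1+u)=2-2u+\lambda\ln(1+1/\lambda).$$

Likewise, $\{d=0\}$ is covered by $\{d_0=0\}$, $\{d_1=0,U\le u\}$ and $\{Z_\tau=0,d_0=1,U\le u\}$. On the last event $\mu_\tau\le U$, and the same calculation gives
$$e_1/\alpha_1\le1+u+\lambda^{-1}\int_0^u\frac s{1-s}\,ds=2u+\lambda^{-1}\ln(1+\lambda).$$

Add the two bounds. Finally,
$$\lambda\ln(1+1/\lambda)+\frac{\ln(1+\lambda)}\lambda=\int_0^1\Big(\frac\lambda{\lambda+s}+\frac1{1+\lambda s}\Big)ds=1+\int_0^1\frac{1-s^2}{1+s^2+s(\lambda+1/\lambda)}\,ds .$$
This is largest at $\lambda=1$, where it equals $2\ln2$. □

*Proof of Theorem 2.1.* Let $V_i=\min_{\mathcal R}\mathbb E_i[C_\tau]$, attained by $\varphi_i$. We have $V(p,C)\ge(1-p)V_0+pV_1$, and $V(p,C)\to V_i$ as $p\to i$. Hence a rule is $1$-efficient for every $p$ if and only if
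$$\mathbb E_0[C_\tau]\le V_0\quad\text{and}\quad\mathbb E_1[C_\tau]\le V_1.\tag{A.1}$$

Let $\mathcal K$ consist of the vectors $(\mathbb E_0[C_\tau]-V_0,\ \mathbb E_1[C_\tau]-V_1)$ of all rules obeying the error bound in i). For each $p$, Proposition 2.1 and (2.1) provide $z\in\mathcal K$ with $(1-p)z_0+pz_1\le0$. The minimax principle yields (A.1), proving i).

For ii), stop at $\min(\tau_0,\tau_1)$ and copy the decision of a rule that has stopped. Then (A.1) holds, and a union bound gives the errors.

The sharpness claims follow from Proposition 4.1 as $N\to\infty$, since $(N-1)(1-2^{-1/N})\to\ln2$. □

*Proof of Proposition 3.1.* Fix $i$ and $t$. Let $s$ be the last $i$-checkpoint up to time $t$, with $s=0$ if there is none. If $s\ge1$ and $\tau>t$, then $\psi_{i,s}$ either has not stopped by time $s$ or has declared $1-i$. Thus in all cases
$$\mathbb P_i(\tau>t\mid\xi)\le\bar q_i(s).$$

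Let $D\in[0,1)$ satisfy $H_i(t)-D\in\xi+\mathbb Z$. Then $D$ is uniform. If $H_i(t)-D>0$, this lattice point produces a checkpoint at or before $t$, so $H_i(s)\ge H_i(t)-D$. The same inequality is trivial otherwise. Since the spacings are nondecreasing,
$$\ln\{\bar q_i(s)/\bar q_i(t)\}\le L_t\{H_i(t)-H_i(s)\}\le L_tD.$$
The first claim follows from $\mathbb E[e^{L_tD}]=\kappa(L_t)$.

The expected number of $i$-checkpoints is at most $H_i(T)$. They are independent of the data and of the seeds of the rules $\psi_{i,t}$. Each of these rules wrongly declares $i$ with probability at most $\varepsilon$, so a union bound gives the second claim. □

*Proof of Theorem 3.1, upper bound for $K>1$.* Run Algorithm 1 with $L_t\equiv L'$, and put $K'=\kappa(L')<K$. Since $\bar q_i(T)=\varepsilon$, checkpoints contribute at most $\varepsilon\ln(1/\varepsilon)/L'$ to each error.

Let $t^*$ be the first time at which $K'(q_i(t)+\varepsilon)>Kq_i(t)$ for some $i$. This happens by time $T$. If the algorithm is still running after any checkpoints at $t^*$, stop and declare $1-i$ for such an $i$.

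Proposition 3.1 gives (3.1) for $t<t^*$, and (3.1) is trivial afterwards. The final guess adds nothing to $e_{1-i}$, and it adds to $e_i$ at most
$$K'(q_i(t^*)+\varepsilon)\le KK'\varepsilon/(K-K').$$
This proves the second bound in (3.2). Letting $\varepsilon\to0$ and then $L'\uparrow L$ gives the asymptotic upper bound. □

*Proof of Theorem 3.1, upper bound for $K=1$.* We use the following operation, called *thinning*. Given $1=f(0)\ge f(1)\ge\dots\ge f(T)\ge0$, draw an independent time $G$ with $\mathbb P(G>t)=f(t)$. If $G=t$ and the current procedure has not stopped by $t$, stop with a label prescribed for that time.

Thinning multiplies $\mathbb P_i(\tau>t)$ by $f(t)$. If the label at time $t$ is $1-i$, it adds to $e_i$ at most
$$\mathbb P_i(\tau>t)\,\{f(t-1)-f(t)\},$$
where $\tau$ is the stopping time before thinning. It adds nothing to $e_{1-i}$.

Fix $a_0,a_1>0$ with $a_0+a_1=1$. We bound $a_0e_0+a_1e_1$ in three steps.

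*Step 1: checkpoints.* Put $g_t=\bar q_0(t)^{a_1}\bar q_1(t)^{a_0}$, which is nonincreasing and lies in $[\varepsilon,1]$. Run Algorithm 1 with
$$L_t=2\sqrt{\varepsilon/g_t}\in[2\sqrt\varepsilon,2],\qquad 1\le t\le T.$$
Its contribution to the weighted error is at most
$$\varepsilon\{a_1H_0(T)+a_0H_1(T)\}=\frac{\sqrt\varepsilon}2\sum_t\sqrt{g_t}\,\ln\frac{g_{t-1}}{g_t}\le\frac{\sqrt\varepsilon}2\int_0^1\frac{dg}{\sqrt g}=\sqrt\varepsilon .$$

*Step 2: removing the factor $\kappa$.* Set $L_0=0$ and thin with $f(t)=1/\kappa(L_t)$. At time $t$, use the label $1-i$, where $i$ minimizes $a_i\bar q_i(t)$. Afterwards $\mathbb P_i(\tau>t)\le\bar q_i(t)$ for both classes.

By the weighted arithmetic–geometric mean inequality,
$$\min_i a_i\bar q_i(t)\le a_0^{a_1}a_1^{a_0}g_t\le2a_0a_1g_t\le g_t/2=2\varepsilon/L_t^2 .$$
The function $1/\kappa(x)+x/2=(x/2)\coth(x/2)$ is increasing, so $f(t-1)-f(t)\le(L_t-L_{t-1})/2$. Also $\kappa(x)\le1+2x$ on $[0,2]$.

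With the decreasing function $\phi(x)=x^{-2}+2x^{-1}$, the weighted error added is therefore at most
$$\varepsilon\sum_t\phi(L_t)(L_t-L_{t-1})\le\varepsilon\int_0^2\phi\big(\max\{x,2\sqrt\varepsilon\}\big)\,dx=\sqrt\varepsilon+\varepsilon\Big(\frac32+\ln\frac1\varepsilon\Big).$$

*Step 3: removing the additive $\varepsilon$.* For each $i$ in turn, thin with label $1-i$ and $f(t)=1-z_t$, where $z_0=0$ and $z_t=\varepsilon/(q_i(t)+\varepsilon)$ for $t\ge1$. The result satisfies (3.1) with $K=1$, and in particular it stops by time $T$. The amount added to $e_i$ is at most
$$\varepsilon\sum_t\frac{z_t-z_{t-1}}{z_t}\le\varepsilon\Big(1+\ln\frac1{z_1}\Big)\le\varepsilon\Big(1+\ln\frac2\varepsilon\Big).$$

Summing the three steps gives
$$a_0e_0+a_1e_1\le2\sqrt\varepsilon+\varepsilon\{4+2\ln(1/\varepsilon)\}.$$
Apply the minimax principle to the error pairs of the rules satisfying (3.1) with $K=1$. This proves the first bound in (3.2). □

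*Proof of Proposition 4.1.* By (A.1), the given rule has $\mathbb E_i[\tau-1]$ no larger than that of any rule in $\mathcal R$, for both $i$.

In Example 1, consider the rule that immediately declares 0 on A and 1 on B, and elsewhere waits for the label. Both of its errors equal $\varepsilon$. Its waiting time under $\mathbb P_0$ comes from A′ and B′, and equals
$$\varepsilon\Big(1+\sum_{t=1}^N\{2(1-h)^{t-1}-1\}\Big)=\varepsilon(1+1/h-N).$$
By symmetry, the given rule satisfies
$$h\,\mathbb E_i[\tau-1]\le\varepsilon\{1-(N-1)h\},\qquad i=0,1.\tag{A.2}$$

We claim that every rule satisfies
$$e_0+e_1+h\,\mathbb E_0[\tau-1]+h\,\mathbb E_1[\tau-1]\ge4\varepsilon.\tag{A.3}$$
By conditioning on the seed, it suffices to treat nonrandomized rules. On A, stopping at time 1 contributes at least $\varepsilon\min(x_1,y_1)=\varepsilon$, and waiting contributes at least $\varepsilon h(x_1+y_1)=\varepsilon$.

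On B, suppose the rule stops at time $s\le T$ if it sees only blanks before the final display. With $y_T=0$, we have $h(1+y_t)=y_t-y_{t+1}$ for $t\le N$. The contribution is therefore at least
$$\varepsilon\Big(y_s+h\sum_{t<s}(1+y_t)\Big)=\varepsilon y_1=\varepsilon .$$
The branches A′ and B′ are symmetric, which proves (A.3). Subtracting (A.2) gives the first claim.

In Example 2, declaring 0 immediately on one branch and waiting for the label on the other gives a rule in $\mathcal R$. The two such rules show that the given rule has
$$\mathbb E_0[\tau-1]\le\varepsilon N^2,\qquad\mathbb E_1[\tau-1]\le\varepsilon .$$
Let $\pi_A$ and $\pi_B$ be its probabilities of waiting for the label on A and on B. Then $\varepsilon N^3\pi_A\le\varepsilon N^2$ and $\varepsilon N\pi_B\le\varepsilon$, so both are at most $1/N$.

On either branch, a decision made before the label appears contributes at least $\varepsilon$ to $e_1+e_0/N$, multiplied by the probability of making it. This gives the second claim. □

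*Proof of Proposition 4.2.* Write $\mathbb P=\mathbb P_{1/2}$. For $s\le N$, consider the rule that declares $X_s$ at time $s$ if it is not blank, and otherwise waits for $X_T$. By (4.1) and symmetry it belongs to $\mathcal R$, and it has $\mathbb P(\tau>s)=Q_s$.

Letting the schedule $C_t$ tend to $\mathbb 1(t>s)$ shows that the given rule has $\mathbb P(\tau>s)\le KQ_s$. It therefore suffices to prove, for every rule, that
$$\mathbb P(d\ne Y)+\sum_{t=1}^Nw_t\,\mathbb P(\tau>t)\ge\sum_{t=1}^Nw_tQ_t+(1-\bar\rho)\sum_{j=1}^Nm_j\rho_j.\tag{A.4}$$
We may again assume that the rule is nonrandomized.

Let $s$ be the time at which it stops along the blank history, with $s=T$ if it does not stop there by time $N$. Waiting before the signal contributes $\sum_{t<s}w_tQ_t$ to the left side of (A.4). If $s\le N$, errors on $\{J>s\}$ contribute $Q_s/2$.

Now condition on $J=j\le\min(s,N)$ and $X_j=x$. Because $Y$ is a fair coin, $W$ remains uniform. Let $v\ge j$ be the time at which the rule stops if the signal stays equal to $x$. The signal stays equal to $x$ through time $v$ on two events:

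- $\{W\ge\rho_j\}$, on which $Y=x$;
- $\{W<r_{j,v}\}$, on which $Y\ne x$.

The conditional error is thus at least $\min(1-\rho_j,r_{j,v})=r_{j,v}$. Waiting from time $j$ onward contributes at least $(1-\rho_j)\sum_{j\le t<v}w_t$. Since $r_{j,v}+\sum_{j\le t<v}w_t\ge\rho_j$, the two together contribute at least $(1-\bar\rho)\rho_j$.

The left side of (A.4) is therefore at least
$$\sum_{t<s}w_tQ_t+(1-\bar\rho)\sum_{j\le\min(s,N)}m_j\rho_j+\mathbb 1(s\le N)\,Q_s/2 .$$
Condition (4.2) now gives (A.4). □

*Proof of Theorem 3.1, lower bounds.* We apply Proposition 4.2, which uses efficiency only at $p=1/2$. In each case the auxiliary parameters stay fixed while $\varepsilon\to0$.

*Case $K=1$.* Fix $n\ge1$ and $\eta\in(0,1)$. Put
$$M=\Big\lceil\sqrt{n(n+1)/\varepsilon}\Big\rceil,\quad N=\lfloor(1-\eta)M\rfloor,\quad Q_t=(1-t/M)^2,\quad w_t=\frac{1-\eta}{M-t}\quad(t\le N).$$
Then $m_j=\{2(M-j)+1\}/M^2$ and $\bar\rho=O(1/M)$. Uniformly over $j\le t<j+n$ with $t\le N$,
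$$m_jw_t=(2+o(1))(1-\eta)/M^2 .$$

For each $s$, there are at most $n(n+1)/2$ pairs $(j,t)$ with $j\le s\le t<j+n$. The left side of (4.1) is therefore at most $(1-\eta+o(1))\varepsilon$. The left side of (4.2) is at most $(1-\eta)Q_s/2+O(1/M)$, while $Q_s\ge\eta^2$. So both conditions hold for small $\varepsilon$.

The right side of (4.3) equals
$$(2+o(1))(1-\eta)\frac{nN}{M^2}=(2+o(1))(1-\eta)^2\sqrt{\frac n{n+1}}\,\sqrt\varepsilon .$$
Now let $n\to\infty$ and $\eta\to0$.

*Case $K>1$.* Fix $n\ge1$, and put $h=L/n$ and $Q_t=e^{-th}$. Let $N$ be the largest integer with $Q_N\ge\varepsilon\ln^2(1/\varepsilon)$, so that $Nh\sim\ln(1/\varepsilon)$. Set
$$b_n=(e^h-1)\sum_{k=0}^{n-1}(e^L-e^{kh}),\qquad c=\varepsilon/b_n,\qquad w_t=c(e^h-1)/Q_t\quad(t\le N).$$
Then $m_j=(e^h-1)Q_j$. Summing the geometric series gives
$$r_{j,s}\le c\,(e^L-e^{(s-j)h})/Q_j\qquad(j\le s<j+n),$$
with equality if $j\le N-n+1$.

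The left side of (4.1) is thus at most $cb_n=\varepsilon$. The left side of (4.2) is $O(N\varepsilon)=o(Q_N)$, and $\bar\rho=O(\varepsilon/Q_N)\to0$. So the hypotheses hold for small $\varepsilon$.

The right side of (4.3) equals
$$(1+o(1))\,Nc(e^h-1)\{(e^L-1)-(K-1)\}=(1+o(1))\,\frac{e^h-1}h\cdot\frac{e^L-K}{b_n}\;\varepsilon\ln\frac1\varepsilon .$$
As $n\to\infty$, we have $(e^h-1)/h\to1$ and
$$b_n\to Le^L-(e^L-1)=L(e^L-K)>0.$$
The coefficient of $\varepsilon\ln(1/\varepsilon)$ therefore tends to $1/L$.

Since $\max(e_0,e_1)\ge(e_0+e_1)/2$, these lower bounds match the upper bounds, whether efficiency is required at every prevalence or only at $p=1/2$. □
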